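# Coordinate-Free Stochastic First-Order Methods with an Additive Dimension Cost for Max-Norm Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider unconstrained smooth nonconvex stochastic optimization in $\mathbb R^d$ with componentwise sub-Gaussian gradient noise. Methods with non-Euclidean proximal terms make the max norm of the gradient at most $\epsilon$ with $\mathcal O((\log d)/\epsilon^4)$ samples. The standard bound for Euclidean methods is $\mathcal O(d/\epsilon^4)$. We ask how much of this gap is unavoidable for *coordinate-free* methods, meaning those that commute with rotations. We give a coordinate-free momentum method that needs only $\tilde{\mathcal O}(d/\epsilon^2+1/\epsilon^4)$ samples. It evaluates each sample once and requires smoothness only of the expected objective. The noise may be correlated across coordinates and may depend on the query point. We also prove that every coordinate-free method needs $\Omega(d/\epsilon^2)$ samples, even on convex problems and with unlimited sample reuse. Hence, for fixed smoothness, noise level and initial gap, the coordinate-free complexity is $\tilde\Theta(d/\epsilon^2)$ when $d\gtrsim\epsilon^{-2}$. Stochastic gradient descent with a constant step size and a uniformly chosen output needs $\Omega(d/\epsilon^4)$ samples.

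## 1 Introduction

We study the stochastic optimization problem
$$
\min_{\mathbf x\in\mathbb R^d}\; f(\mathbf x)=\mathbb E[F(\mathbf x,\zeta)], \tag{1}
$$
where $f$ is smooth and possibly nonconvex, $d$ is large, and independent copies of $\zeta$ can be drawn. We use the solution concept of Xie, Bi and Liu [1].

**Definition 1.** A random point $\hat{\mathbf x}$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla f(\hat{\mathbf x})\|_\infty\le\epsilon$.

Let $L$ be the Lipschitz constant of $\nabla f$, $\Delta$ the initial optimality gap, and $\sigma$ the noise level in each coordinate. The total variance of a stochastic gradient can be $d\sigma^2$. With $L,\Delta,\sigma$ fixed, the classical analysis of stochastic gradient descent (SGD) [3] therefore gives the sample complexity
$$
\mathcal O\!\left(d/\epsilon^4\right). \tag{2}
$$
If the sample functions are smooth and each is evaluated at two points, variance reduction [4] gives
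$$
\mathcal O\!\left(d/\epsilon^2+\sqrt d/\epsilon^3\right). \tag{3}
$$
Both results control the Euclidean norm of the gradient. For that criterion, their dependence on the total variance and on $\epsilon$ is optimal in the dimension-free model of [5].

Non-Euclidean methods avoid the polynomial dependence on $d$. This was shown for mirror descent, with a different residual, in [6]. The dimension-insensitive stochastic first-order methods (DISFOMs) of [1] use proximal terms built from the $\ell_1$ norm. With minibatches they find an $\epsilon$-stationary point using
$$
\mathcal O\!\left((\log d)/\epsilon^4\right) \tag{4}
$$
samples. For smooth sample functions, the exponent of $1/\epsilon$ drops to $10/3$ in [1] and to $3$ in [2].

Between (2) and (4), both the algorithm and the residual change. It is therefore unclear how much of the gain requires non-Euclidean steps. The authors of [2] raise this point, and report knowing of no result that makes the Euclidean bounds dimension-insensitive under the max-norm residual.

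We answer the question for *coordinate-free* methods, whose output rotates when the problem is rotated. This class contains the methods behind (2) and (3). Under the assumptions of Section 2, and for $\epsilon^2\le L\Delta/64$, we prove three results.

1. **The dimension can be made additive** (Corollary 1). A coordinate-free method with $\mathcal O(d)$ work per sample finds an $\epsilon$-stationary point using
$$
\mathcal O\!\left(\Big(d+\frac{L\Delta}{\epsilon^2}\Big)\,\frac{\sigma^2+L\Delta}{\epsilon^2}\,\log^2\frac{d(\sigma^2+L\Delta)}{\epsilon^2}\right)
=\tilde{\mathcal O}\!\left(\frac d{\epsilon^2}+\frac1{\epsilon^4}\right) \tag{5}
$$
samples. Each sample is evaluated once, and only $f$ needs to be smooth.

2. **The additive term is necessary** (Corollary 2). For $d\ge23$, every coordinate-free method needs $\Omega(d\sigma^2/\epsilon^2)$ samples. This holds even when the sample functions are convex, smooth and fully revealed.

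3. **Plain SGD does not attain (5)** (Lemma 1). With a constant step size, a constant batch size and a uniformly chosen output, it needs $\Omega(dL\Delta\sigma^2/\epsilon^4)$ samples.

Up to logarithms, (5) improves (2) by the factor $\min\{d,\epsilon^{-2}\}$. For $d\le L\Delta/\epsilon^2$ it matches (4) up to logarithms, without any use of the coordinates. For $d\ge L\Delta/\epsilon^2$ it matches our lower bound up to logarithms and the factor $1+L\Delta/\sigma^2$. In that regime, solving the whole nonconvex problem costs about as much as estimating one gradient to Euclidean accuracy $\epsilon$.

The guarantee also applies to test directions that the method is never told (Theorem 1). A non-Euclidean proximal term, by contrast, has to be built from those directions.

The usual descent argument pays for the total noise $d\sigma^2$ at every step. We subtract the entropy of the iterate from the objective, so that the noise is paid for by growth in entropy. Over $N$ steps the entropy grows by only about $d\log N$, which produces the additive term.

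Several ingredients come from the sampling literature. Entropy is the Lyapunov function in the Fisher information bounds for Langevin Monte Carlo [7], and [8] relates those bounds to Euclidean stationarity. The stochastic gradient version in [7] pays for the total variance. Friction matched to the noise covariance appears in [9]. Bouncy particle samplers tolerate unbiased gradient noise because their balance condition is linear in the gradient [10, 11]. Resampling the momentum along the gradient appears in [12]. Our update adapts these ideas to discrete time, and our position–momentum test function is in the spirit of hypocoercivity [13].

Lower bounds from rotation invariance are well known in learning theory; see [14] and, recently, [15]. Ours uses the same symmetrization. To our knowledge, neither bound was previously known for stationarity.

Section 2 states the assumptions, and Section 3 discusses coordinate-free methods. Section 4 presents the algorithm. Section 5 proves the upper and lower bounds, and Section 6 concludes.

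## 2 Preliminary

The initial point is $\mathbf x^0=0$, and $L,\Delta,\sigma>0$ are known.

**Assumption 1.** Given $\mathbf x$, an oracle draws a fresh independent $\zeta$ and returns $\nabla F(\mathbf x,\zeta)$. This map is jointly measurable.

**Assumption 2.** For every $\mathbf x$, the noise $w(\mathbf x)\triangleq\nabla F(\mathbf x,\zeta)-\nabla f(\mathbf x)$ has mean zero, and $\mathbb E\exp(tw_i(\mathbf x))\le\exp(\sigma^2t^2/2)$ for all $t\in\mathbb R$ and $i\in[d]$.

**Assumption 3.** $\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|$ for all $\mathbf x,\mathbf y$.

**Assumption 4.** $f(\mathbf x^0)-\underline f\le\Delta$, where $\underline f\triangleq\inf f$.

These are the assumptions of [1] in the unconstrained case, except that smoothness is required only of $f$. They imply
$$
f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac L2\|\mathbf y-\mathbf x\|^2,
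\qquad \|\nabla f(\mathbf x)\|^2\le2L(f(\mathbf x)-\underline f), \tag{6}
$$
$$
\mathbb E\,w_i(\mathbf x)^2\le\sigma^2,\qquad \mathbb E\exp\!\big(\|w(\mathbf x)\|^2/(4d\sigma^2)\big)\le\sqrt2. \tag{7}
$$
For the last bound, put $t=z/(\sqrt2\sigma)$ in Assumption 2 and average over a standard normal $z$. This gives $\mathbb E\exp(w_i^2/(4\sigma^2))\le\sqrt2$, and convexity of the exponential gives (7).

**Notation.** The norm $\|\cdot\|$ is Euclidean, $[N]=\{1,\dots,N\}$, and $t_+=\max\{t,0\}$. We write $\gamma$ for the standard Gaussian measure in any dimension and $H$ for differential entropy. For random vectors $W$ and $X$,
$$
\kappa(W)\triangleq \mathrm{KL}(\mathrm{law}(W)\,\|\,\gamma),\qquad
\kappa(W\mid X)\triangleq\mathbb E\,\mathrm{KL}(\mathrm{law}(W\mid X)\,\|\,\gamma).
$$

We use the following standard facts [16–18], in which $Z\sim\gamma$ is independent of $W$.

* **(E1)** $\mathbb E\,\phi(W)\le\kappa(W)+\log\mathbb E\,e^{\phi(Z)}$ whenever the expectations are defined (Donsker–Varadhan). Taking $\phi$ linear, and then $\phi=\langle b,\cdot\rangle^2/4$, gives for $\|b\|\le1$
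$$
(\mathbb E\langle b,W\rangle)^2\le2\kappa(W),\qquad \mathbb E\langle b,W\rangle^2\le4\kappa(W)+2. \tag{8}
$$
* **(E2)** KL is jointly convex, and it does not increase when one Markov kernel is applied to both arguments. If $W_1,W_2$ are the components of $W$ in complementary orthogonal subspaces, then $\kappa(W)\ge\kappa(W_1)+\kappa(W_2)$. Equality holds when they are independent.
* **(E3)** $\kappa(\sqrt{1-\alpha}\,W+\sqrt\alpha\,Z)\le(1-\alpha)\kappa(W)$ for $\alpha\in[0,1]$ (Shannon–Stam).
* **(E4)** For $X,W\in\mathbb R^d$ with finite second moments and finite joint entropy, $H(X)\le\frac d2\log(2\pi e\,\mathbb E\|X\|^2/d)$ and
$$
\kappa(W\mid X)-H(X)=\tfrac12\mathbb E\|W\|^2+\tfrac d2\log(2\pi)-H(X,W). \tag{9}
$$

## 3 Discussion of coordinate-free methods

For an orthogonal matrix $Q$, let $F^Q(\mathbf x,\zeta)\triangleq F(Q^T\mathbf x,\zeta)$.

**Definition 2.** A possibly randomized method is *equivariant under $Q$* if, for every $F$, its output on $F^Q$ has the same law as $Q$ times its output on $F$. It is *coordinate-free* if it is equivariant under every orthogonal $Q$.

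SGD is coordinate-free. So are its variants with momentum, Euclidean clipping, normalization or variance reduction. The framework of [1] is coordinate-free whenever its proximal term depends only on the Euclidean length of the step.

One might hope that a better analysis of plain SGD would give (5). The next lemma rules this out for the Euclidean version of the framework in [1]. Its proof is in Appendix A.

**Lemma 1.** *Let $d\ge2$ and $\epsilon^2\le L\Delta/32$. Fix $\eta>0$ and positive integers $m,K$. Starting from $\mathbf x^1=0$, let $\mathbf x^{k+1}=\mathbf x^k-\eta G^k$, where $G^k$ averages $m$ stochastic gradients at $\mathbf x^k$. Let $Y$ be uniform on $[K]$. If $\mathbf x^{Y+1}$ is $\epsilon$-stationary for every problem satisfying Assumptions 1–4, then*
$$
Km\ge\frac{dL\Delta\sigma^2}{1024\pi\,\epsilon^4}.
$$

The hard example has noise of variance $d\sigma^2$ along one dense direction, and the Hessian transfers this noise to a single coordinate. A better method must damp such directions without knowing the noise covariance.

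## 4 A coordinate-free stochastic first-order method

Let $\psi(t)\triangleq\max\{-1,\min\{t,1\}\}$, and let $\varphi$ be the standard normal density. For $a\in(0,1/12]$, consider the density
$$
\varphi(t)\,(1-\psi(at)). \tag{10}
$$
To sample from it, draw a standard normal $t$ and flip its sign with probability $(1+\psi(at))/2$. A variable $\chi$ with this density satisfies
$$
\mathbb E\chi^2=1,\qquad \mathbb E\chi=-a',\qquad a'\triangleq a\,\gamma([-1/a,1/a])\in[a/2,a]. \tag{11}
$$
The first identity holds because $\psi$ is odd. The second is Gaussian integration by parts.

---

**Algorithm 1.** Momentum method with resampling along the stochastic gradient

**Step 1.** Choose $N,\alpha,a,B,h$. Draw independent $Z^0,\mathbf p^1\sim\mathcal N(0,I_d)$ and set $\mathbf x^1=hZ^0$.

**Step 2.** For $k=1,\dots,N$, independently draw $Z^k\sim\mathcal N(0,I_d)$, $z_k\sim\mathcal N(0,1)$, $\chi_k$ from (10), and an exponential variable $t_k$ with mean one. Then perform the following steps.

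* **Step 2.1.** Obtain $G^k=\nabla F(\mathbf x^k,\zeta^k)$ and set $\mathbf u^k=G^k/\max\{B,\|G^k\|\}$.
* **Step 2.2.** Set $\mathbf q^k=\sqrt{1-\alpha}\,\mathbf p^k+\sqrt\alpha\,Z^k$.
* **Step 2.3.** Set $\xi_k=\langle\mathbf u^k,\mathbf q^k\rangle+\sqrt{1-\|\mathbf u^k\|^2}\,z_k$ and $\mathbf p^{k+1}=\mathbf q^k+(\chi_k-\xi_k)\mathbf u^k$.
* **Step 2.4.** Set $\mathbf x^{k+1}=\mathbf x^k+ht_k\mathbf p^{k+1}$.

**Step 3.** Output $\mathbf x^Y$, with $Y$ uniform on $[N]$ and independent of the run.

---

The algorithm uses only inner products, linear combinations and isotropic Gaussians, so it is coordinate-free.

### 4.1 Choice of the momentum update

In expectation, Step 2.3 adds $-a'\mathbf u^k$ to the momentum, as in the heavy-ball method. It also subtracts $\langle\mathbf u^k,\mathbf q^k\rangle\mathbf u^k$, which damps the directions where the noise is large.

The step has a simple description in $\mathbb R^{d+1}$. Dropping the index $k$, set
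$$
\tilde{\mathbf q}=(\mathbf q,z),\qquad \tilde{\mathbf u}=\big(\mathbf u,\sqrt{1-\|\mathbf u\|^2}\big).
$$
Then $\tilde{\mathbf u}$ is a unit vector and $\xi=\langle\tilde{\mathbf u},\tilde{\mathbf q}\rangle$. Step 2.3 replaces this component of $\tilde{\mathbf q}$ by $\chi$ and discards the last coordinate. If $\mathbf u$ is fixed and $\mathbf q\sim\gamma$, the result therefore has density
$$
\Lambda_{\mathbf u}(\mathbf p)\triangleq1-\mathbb E_z\,\psi\!\Big(a\langle\mathbf u,\mathbf p\rangle+a\sqrt{1-\|\mathbf u\|^2}\,z\Big) \tag{12}
$$
with respect to $\gamma$. Apart from the truncation in $\psi$, this density is affine in $\mathbf u$. Averaging it over the oracle noise retains the mean of $\mathbf u$ and removes the covariance and all higher moments.

### 4.2 Choice of the parameters

Given $N$, define
$$
s^2\triangleq\sigma^2+L\Delta,\qquad \ell\triangleq1+\log N,\qquad n\triangleq\max\Big\{d\ell,\ \frac{\sqrt{NL\Delta}}s\Big\},\qquad \beta\triangleq\frac n\Delta,
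$$
and set
$$
\alpha=\frac1n,\qquad a=\frac1{12\sqrt\ell},\qquad B=8s\sqrt n,\qquad h=\frac a{\beta B}. \tag{13}
$$
We assume $N\ge d\ell$. Then
$$
d\le n\le N,\qquad \frac{L\Delta}{n^2s^2}\le\frac1N,\qquad \beta Lh^2=\frac{a^2L\Delta}{64n^2s^2}\le\frac1{3N}. \tag{14}
$$
Write
$$
g^k\triangleq\nabla f(\mathbf x^k),\qquad V_k\triangleq\beta\,\mathbb E[f(\mathbf x^k)-\underline f],\qquad \lambda_k\triangleq(\|G^k\|/B-1)_+ .
$$
Thus $G^k/B=(1+\lambda_k)\mathbf u^k$. The next lemma collects elementary estimates and is proved in Appendix A.

**Lemma 2.** *Suppose that Assumptions 1–4 and (13) hold, with $N\ge d\ell$.*

1. *For $k\le N+1$, $\mathbb E\|\mathbf p^k\|^2\le3n$ and $H(\mathbf x^k)\le H(\mathbf x^1)+2n$.*
2. *For $k\le N$, $\mathbb E[\lambda_k+\lambda_k^2]\le\dfrac{L\Delta V_k}{8n^2s^2}+\dfrac1{N^2}$.*
3. *Let $T(t)\triangleq(|t|-2\sqrt\ell)_+^2$. Every real random variable $\xi$ satisfies $\mathbb E\,T(\xi)\le4\kappa(\xi)+4/N^2$. Also $\mathbb E\,T(\chi_k)\le4/N^2$.*

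## 5 Convergence and complexity analysis

### 5.1 Key lemmas

Throughout this subsection, the hypotheses of Lemma 2 hold. Define
$$
P_k\triangleq\kappa(\mathbf p^k\mid\mathbf x^k),\qquad D_k\triangleq\kappa(\xi_k\mid\mathbf x^k,\mathbf u^k).
$$
These measure how far the momentum is from a standard Gaussian, in total and along the sampled gradient. The first lemma describes the momentum update. Its right-hand side contains no term proportional to the noise variance.

**Lemma 3.** *If $k\le N$ and $P_k<\infty$, then*
$$
\kappa(\mathbf p^{k+1}\mid\mathbf x^k)\le(1-\alpha)P_k-\frac{D_k}2-\beta h\,\mathbb E\langle g^k,\mathbf p^{k+1}\rangle+\frac{V_k}{16N}+\frac1{N^2}. \tag{15}
$$

*Proof.* We drop the index $k$ and write $\mathbf p^+=\mathbf p^{k+1}$. By (E3), $\kappa(\mathbf q\mid\mathbf x)\le(1-\alpha)P$.

*Data processing.* Condition on $\mathbf x$ and $\mathbf u$. Since $\zeta$ is fresh, the conditional law of $\mathbf q$ depends only on $\mathbf x$. Let $\tilde{\mathbf q}_\perp$ be the component of $\tilde{\mathbf q}$ orthogonal to $\tilde{\mathbf u}$. The vector $\mathbf p^+$ is a function of $\tilde{\mathbf q}_\perp$ and the independent variable $\chi$. If $\tilde{\mathbf q}_\perp$ were standard Gaussian, $\mathbf p^+$ would have law $\Lambda_{\mathbf u}\gamma$. Under this conditioning, (E2) gives
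$$
\mathrm{KL}(\mathrm{law}(\mathbf p^+)\,\|\,\Lambda_{\mathbf u}\gamma)\le\kappa(\tilde{\mathbf q}_\perp)\le\kappa(\tilde{\mathbf q})-\kappa(\xi)=\kappa(\mathbf q)-\kappa(\xi).
$$
Let $\bar\Lambda_{\mathbf x}(\cdot)\triangleq\mathbb E[\Lambda_{\mathbf u}(\cdot)\mid\mathbf x]$. Average over $\mathbf u$ using joint convexity, and then over $\mathbf x$:
$$
\mathbb E\,\mathrm{KL}(\mathrm{law}(\mathbf p^+\mid\mathbf x)\,\|\,\bar\Lambda_{\mathbf x}\gamma)\le(1-\alpha)P-D.
$$
Changing the reference measure to $\gamma$ adds $\mathbb E\log\bar\Lambda_{\mathbf x}(\mathbf p^+)$. Since $\log t\le t-1$,
$$
\kappa(\mathbf p^+\mid\mathbf x)\le(1-\alpha)P-D+\mathbb E[\bar\Lambda_{\mathbf x}(\mathbf p^+)-1]. \tag{16}
$$

*The affine part.* For the analysis only, draw a second independent stochastic gradient $G^\circ$ at $\mathbf x$ and an independent standard normal $z^\circ$. Define $\mathbf u^\circ$ and $\lambda^\circ$ from $G^\circ$ as before, and put
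$$
\omega\triangleq\langle\mathbf u^\circ,\mathbf p^+\rangle+\sqrt{1-\|\mathbf u^\circ\|^2}\,z^\circ .
$$
By (12) and the inequality $-\psi(t)\le-t+(|t|-1)_+$,
$$
\mathbb E[\bar\Lambda_{\mathbf x}(\mathbf p^+)-1]=-\mathbb E\,\psi(a\omega)\le-a\,\mathbb E\langle\mathbf u^\circ,\mathbf p^+\rangle+\mathbb E(a|\omega|-1)_+ .
$$
We have $\mathbf u^\circ=G^\circ/B-\lambda^\circ\mathbf u^\circ$. If $\lambda^\circ>0$, then $\|\mathbf u^\circ\|=1$ and $\langle\mathbf u^\circ,\mathbf p^+\rangle=\omega$. Moreover, $\mathbb E[G^\circ\mid\mathbf x,\mathbf p^+]=g$ and $a/B=\beta h$. Therefore
$$
\mathbb E[\bar\Lambda_{\mathbf x}(\mathbf p^+)-1]\le-\beta h\,\mathbb E\langle g,\mathbf p^+\rangle+\mathbb E\big[(a|\omega|-1)_++\lambda^\circ a|\omega|\big]. \tag{17}
$$

*The truncation errors.* Let $\xi^\circ\triangleq\langle\mathbf u^\circ,\mathbf q\rangle+\sqrt{1-\|\mathbf u^\circ\|^2}\,z^\circ$, which has the same law as $\xi$. Then
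$$
\omega=\xi^\circ+(\chi-\xi)\langle\mathbf u^\circ,\mathbf u\rangle .
$$
Set $R\triangleq\sqrt{T(\xi^\circ)}+\sqrt{T(\xi)}+\sqrt{T(\chi)}$. Since $6a\sqrt\ell=1/2$, we have $a|\omega|\le\frac12+aR$. Using $(t-\frac12)_+\le t^2/2$ and Young's inequality,
$$
(a|\omega|-1)_++\lambda^\circ a|\omega|\le a^2R^2+\tfrac12\big(\lambda^\circ+(\lambda^\circ)^2\big).
$$
By convexity, $\kappa(\xi)\le D$. Lemma 2(3) then gives $\mathbb ER^2\le24D+36/N^2$. Since $a^2\le1/144$, Lemma 2(2) and (14) bound the last expectation in (17) by
$$
\frac D6+\frac1{4N^2}+\frac V{16N}+\frac1{2N^2}.
$$
Substituting (17) into (16) proves (15). ∎

The inner product in (15) cancels the first-order change of the objective. This gives a bound for the whole run.

**Lemma 4.** *For every $k\le N+1$,*
$$
V_k+P_k+\sum_{j<k}\Big(\alpha P_j+\frac{D_j}2\Big)\le7n. \tag{18}
$$

*Proof.* Since $\mathbb Et_k=1$ and $\mathbb Et_k^2=2$, (6), (14) and Lemma 2(1) give
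$$
V_{k+1}\le V_k+\beta h\,\mathbb E\langle g^k,\mathbf p^{k+1}\rangle+\beta Lh^2\,\mathbb E\|\mathbf p^{k+1}\|^2
\le V_k+\beta h\,\mathbb E\langle g^k,\mathbf p^{k+1}\rangle+\frac nN. \tag{19}
$$
For fixed $t$, the map $(\mathbf x,\mathbf p)\mapsto(\mathbf x+ht\mathbf p,\mathbf p)$ preserves volume. Conditioning does not increase entropy, so
$$
H(\mathbf x^{k+1},\mathbf p^{k+1})\ge H(\mathbf x^{k+1},\mathbf p^{k+1}\mid t_k)=H(\mathbf x^k,\mathbf p^{k+1}).
$$
All second moments are finite and $(\mathbf x^1,\mathbf p^1)$ is Gaussian. This inequality and Lemma 3 therefore show, by induction, that all the entropies involved are finite. By (9),
$$
P_{k+1}-H(\mathbf x^{k+1})\le\kappa(\mathbf p^{k+1}\mid\mathbf x^k)-H(\mathbf x^k). \tag{20}
$$
Let $\Phi_k\triangleq V_k+P_k-H(\mathbf x^k)$. Adding (15), (19) and (20) yields
$$
\Phi_{k+1}\le\Phi_k-\alpha P_k-\frac{D_k}2+\frac1N\Big(2n+\frac{V_k}{16}\Big).
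$$
Initially $P_1=0$ and $V_1\le\beta(\Delta+Lh^2d/2)\le2n$, so (18) holds for $k=1$. For $k>1$, sum the last display over the preceding steps and use $H(\mathbf x^k)-H(\mathbf x^1)\le2n$. The left side of (18) is then at most $6n+\frac1{16}\max_{j<k}V_j$. By induction this is at most $6n+7n/16\le7n$. ∎

### 5.2 Upper bound

A large directional derivative of $f$ would push the momentum away from its Gaussian law, and Lemma 4 limits how often this can happen. The test directions enter only in the proof below, so the algorithm need not know them.

**Theorem 1.** *Suppose that Assumptions 1–4 hold. Run Algorithm 1 with the parameters (13) and $N\ge d\ell$. Let $b_1,\dots,b_M$ be fixed unit vectors with $\mathbb E\langle b_j,w(\mathbf x)\rangle^2\le\sigma^2$ for all $j$ and $\mathbf x$. Then, for an absolute constant $C$,*
$$
\mathbb E\max_{j\le M}|\langle b_j,\nabla f(\mathbf x^Y)\rangle|
\le C\sqrt{\ell+\log(2M)}\left[s\sqrt{\frac{d\ell}N}+\Big(\frac{L\Delta s^2}N\Big)^{1/4}\right]. \tag{21}
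$$

*Proof.* For $\tau>0$, define
$$
\Psi(g)\triangleq\tau\log\sum_{j=1}^M2\cosh\frac{\langle b_j,g\rangle}\tau,\qquad \mathbf v(\mathbf x)\triangleq\nabla\Psi(\nabla f(\mathbf x)).
$$
The vector $\nabla\Psi(g)$ is the mean of a probability distribution on $\{\pm b_j\}$, and $\tau\nabla^2\Psi(g)$ is its covariance. Hence
$$
\|\mathbf v(\mathbf x)\|\le1,\qquad \mathbb E\langle\mathbf v(\mathbf x),w(\mathbf x)\rangle^2\le\sigma^2,\qquad \nabla^2\Psi\succeq0,\qquad \operatorname{tr}\nabla^2\Psi\le1/\tau .
$$
Write $\mathbf v^k=\mathbf v(\mathbf x^k)$. By convexity of $\Psi$,
$$
\langle g^k,\mathbf v^k\rangle\ge\Psi(g^k)-\Psi(0)\ge\max_j|\langle b_j,g^k\rangle|-\tau\log(2M). \tag{22}
$$
Let $J_k\triangleq\mathbb E\langle\mathbf p^k,\mathbf v^k\rangle$. Then $J_1=0$, and $|J_k|\le\sqrt{2P_k}$ by (8). We split $J_{k+1}-J_k$ into the contributions of Steps 2.2, 2.3 and 2.4.

*Step 2.2* contributes
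$$
\mathbb E\langle\mathbf q^k-\mathbf p^k,\mathbf v^k\rangle=(\sqrt{1-\alpha}-1)J_k\le\alpha\sqrt{2P_k}. \tag{23}
$$

*Step 2.3* contributes $-a'\,\mathbb E\langle\mathbf u^k,\mathbf v^k\rangle-\mathbb E[\xi_k\langle\mathbf u^k,\mathbf v^k\rangle]$, by (11). From $\mathbf u^k=G^k/B-\lambda_k\mathbf u^k$ we get
$$
\mathbb E\langle\mathbf u^k,\mathbf v^k\rangle\ge\mathbb E\langle g^k,\mathbf v^k\rangle/B-\mathbb E\lambda_k .
$$
By (6) and (18), $\mathbb E\|g^k\|^2\le14L\Delta$. Thus
$$
\mathbb E\langle\mathbf u^k,\mathbf v^k\rangle^2\le\mathbb E\langle G^k,\mathbf v^k\rangle^2/B^2\le14s^2/B^2 .
$$
Also $\mathbb E\big(\mathbb E[\xi_k\mid\mathbf x^k,\mathbf u^k]\big)^2\le2D_k$ by (8). The Cauchy–Schwarz inequality gives
$$
\mathbb E\langle\mathbf p^{k+1}-\mathbf q^k,\mathbf v^k\rangle\le-\frac{a'}B\,\mathbb E\langle g^k,\mathbf v^k\rangle+a'\,\mathbb E\lambda_k+\frac sB\sqrt{28D_k}. \tag{24}
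$$

*Step 2.4* uses the exponential law of $t_k$. For every Lipschitz $\phi$, integration by parts gives $\mathbb E\phi(t_k)-\phi(0)=\mathbb E\phi'(t_k)$. Apply this conditionally to $\phi(t)=\langle\mathbf p^{k+1},\mathbf v(\mathbf x^k+ht\mathbf p^{k+1})\rangle$. Since $\mathbf x^{k+1}$ has a density, Rademacher's theorem shows that $\nabla f$ is almost surely differentiable there. So
$$
\mathbb E\langle\mathbf p^{k+1},\mathbf v^{k+1}-\mathbf v^k\rangle
=h\,\mathbb E\big\langle\mathbf p^{k+1},\nabla^2\Psi(g^{k+1})\nabla^2f(\mathbf x^{k+1})\,\mathbf p^{k+1}\big\rangle .
$$
Given $\mathbf x^{k+1}$, diagonalize $\nabla^2\Psi(g^{k+1})=\sum_i\mu_ic_ic_i^T$, with unit vectors $c_i$, $\mu_i\ge0$ and $\sum_i\mu_i\le1/\tau$. The quadratic form equals
$$
\sum_i\mu_i\langle c_i,\mathbf p^{k+1}\rangle\langle\nabla^2f(\mathbf x^{k+1})^Tc_i,\mathbf p^{k+1}\rangle .
$$
Since $\|\nabla^2f\|\le L$, the Cauchy–Schwarz inequality and (8), applied conditionally on $\mathbf x^{k+1}$, give
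$$
\mathbb E\langle\mathbf p^{k+1},\mathbf v^{k+1}-\mathbf v^k\rangle\le\frac{hL}\tau(4P_{k+1}+2). \tag{25}
$$

Summing (23)–(25) over $k\in[N]$, we obtain
$$
\frac{a'}B\sum_{k=1}^N\mathbb E\langle g^k,\mathbf v^k\rangle\le\sqrt{2P_{N+1}}+\sum_{k=1}^N\Big[\alpha\sqrt{2P_k}+\frac sB\sqrt{28D_k}+a'\,\mathbb E\lambda_k+\frac{hL}\tau(4P_{k+1}+2)\Big]. \tag{26}
$$
Lemma 4 gives
$$
P_{N+1}\le7n,\qquad \sum_{k\le N+1}P_k\le7n^2,\qquad \sum_{k\le N}D_k\le14n,\qquad V_k\le7n .
$$
Put $\theta\triangleq s\sqrt{n/N}$. By (14) and $L\Delta\le s^2$, both $L\Delta/n$ and $L\Delta n/N$ are at most $\theta^2$. Multiply (26) by $B/(a'N)$. Using $a'\ge a/2$, the Cauchy–Schwarz inequality and Lemma 2(2), the five terms on the right are bounded, in order, by
$$
\frac{2B}a\cdot\frac{\sqrt{14n}}N\le\frac{60\theta}a,\qquad
\frac{2B}a\sqrt{\frac{14}N}\le\frac{60\theta}a,\qquad
\frac{2s}a\sqrt{\frac{392n}N}\le\frac{40\theta}a,
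$$
$$
\frac{7L\Delta}{s\sqrt n}+\frac{8s\sqrt n}{N^2}\le15\theta,\qquad
\frac{2L\Delta}{n\tau}\Big(\frac{28n^2}N+2\Big)\le\frac{60\theta^2}\tau .
$$
Together with (22), this yields
$$
\mathbb E\max_j|\langle b_j,\nabla f(\mathbf x^Y)\rangle|\le\frac{175\theta}a+\frac{60\theta^2}\tau+\tau\log(2M).
$$
Choose $\tau=\theta\sqrt{60/\log(2M)}$ and recall that $1/a=12\sqrt\ell$. By the definition of $n$, $\theta$ is at most the bracket in (21). ∎

**Corollary 1.** *Suppose that Assumptions 1–4 hold and $\epsilon^2\le L\Delta$. Let*
$$
A\triangleq\Big(d+\frac{L\Delta}{\epsilon^2}\Big)\frac{\sigma^2+L\Delta}{\epsilon^2}.
$$
*For a sufficiently large absolute constant $C'$, Algorithm 1 with (13) and $N=\lceil C'A\log^2A\rceil$ returns an $\epsilon$-stationary point. Its sample complexity is (5).*

*Proof.* We have $A\ge d+1\ge2$ and $\ell=\mathcal O(\log C'+\log A)$. A large $C'$ therefore makes $N/(A\ell^2)$ exceed any prescribed absolute constant. In particular, $N\ge d\ell$. By (7), Theorem 1 applies to the $d$ coordinate vectors, and $\log(2d)\le\ell$. Hence
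$$
\mathbb E\|\nabla f(\mathbf x^Y)\|_\infty\le\sqrt2\,C\epsilon\Big[(A\ell^2/N)^{1/2}+(A\ell^2/N)^{1/4}\Big]\le\epsilon .\qquad∎
$$

### 5.3 Lower bound

For a vector $\mathbf u$ with $\|\mathbf u\|\le1$, let
$$
F_{\mathbf u}(\mathbf x,\zeta)\triangleq8\epsilon\sqrt{\|\mathbf x\|^2+\delta^2}+\langle\zeta-6\epsilon\mathbf u,\mathbf x\rangle,\qquad \delta\triangleq\frac{8\epsilon}L,\qquad\zeta\sim\mathcal N(0,\sigma^2I_d), \tag{27}
$$
and let $f_{\mathbf u}$ be its expectation. Every sample function is convex and has an $L$-Lipschitz gradient. Moreover, $f_{\mathbf u}\ge0$ and $f_{\mathbf u}(0)=64\epsilon^2/L$. So Assumptions 1–4 hold when $\epsilon^2\le L\Delta/64$.

**Theorem 2.** *Let $\nu$ be a probability measure on the unit sphere, and put*
$$
\pi_\nu\triangleq\sup_{\|\mathbf y\|\le1}\nu\{\mathbf u:\langle\mathbf u,\mathbf y\rangle\ge1/2\}.
$$
*Consider any randomized method that draws at most $N$ samples and sees each sample function in full. Suppose that its output on (27) satisfies $\mathbb E|\langle\mathbf u,\nabla f_{\mathbf u}(\hat{\mathbf x})\rangle|\le\epsilon$ for every $\mathbf u$ in the support of $\nu$. Then*
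$$
N\ge\frac{\sigma^2}{36\epsilon^2}\log\frac1{4\pi_\nu}.
$$

*Proof.* Let $\mathbf y=\hat{\mathbf x}/\sqrt{\|\hat{\mathbf x}\|^2+\delta^2}$, so that $\|\mathbf y\|\le1$. For a unit vector $\mathbf u$,
$$
\langle\mathbf u,\nabla f_{\mathbf u}(\hat{\mathbf x})\rangle=8\epsilon\langle\mathbf u,\mathbf y\rangle-6\epsilon .
$$
Draw $\mathbf u\sim\nu$, and let $\mathbb P$ be the joint law of $(\mathbf u,\mathbf y)$. By Markov's inequality, the event $E=\{\langle\mathbf u,\mathbf y\rangle\ge1/2\}$ has $\mathbb P(E)\ge1/2$.

Let $\mathbb P_0$ be the joint law when $\mathbf u\sim\nu$ but the method is run on $F_0$. Then $\mathbf y$ is independent of $\mathbf u$, so $\mathbb P_0(E)\le\pi_\nu$.

A sample function is determined by its linear coefficient. This has law $\mathcal N(-6\epsilon\mathbf u,\sigma^2I_d)$ in the first experiment and $\mathcal N(0,\sigma^2I_d)$ in the second. Two applications of data processing give
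$$
\frac{18N\epsilon^2}{\sigma^2}\ge\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\ge\mathbb P(E)\log\frac1{\mathbb P_0(E)}-\log2\ge\frac12\log\frac1{4\pi_\nu}.\qquad∎
$$

**Corollary 2.** *Let $d\ge23$ and $\epsilon^2\le L\Delta/64$. Let $N^*$ be the smallest sample budget with which a coordinate-free method returns an $\epsilon$-stationary point for every problem satisfying Assumptions 1–4. Then*
$$
N^*\ge\frac{d\sigma^2}{576\,\epsilon^2}.
$$
*This bound remains valid for convex, $L$-smooth and fully revealed sample functions. If also $d\ge L\Delta/\epsilon^2$, then*
$$
N^*=\mathcal O\!\left(\frac{d(\sigma^2+L\Delta)}{\epsilon^2}\log^2\frac{d(\sigma^2+L\Delta)}{\epsilon^2}\right).
$$

*Proof.* Success on $F_{\mathbf e_1}$ implies $\mathbb E|\langle\mathbf e_1,\nabla f_{\mathbf e_1}(\hat{\mathbf x})\rangle|\le\epsilon$. The random function $F^Q_{\mathbf e_1}$ has the same law as $F_{Q\mathbf e_1}$. By equivariance, the hypothesis of Theorem 2 holds for every unit vector $\mathbf u$.

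For uniform $\nu$ and $\|\mathbf y\|\le1$, the spherical cap bound [19] states that $\nu\{\langle\mathbf u,\mathbf y\rangle\ge t\}\le e^{-dt^2/2}$ for $0<t<1$. Hence $\pi_\nu\le e^{-d/8}$, and $d/8-\log4\ge d/16$ for $d\ge23$. The upper bound is Corollary 1. ∎

**Remark 1.** The same bounds hold among *all* methods when the test directions are unknown. Suppose that the noise is $\sigma$-sub-Gaussian along every unit vector. Require $\mathbb E\|Q^T\nabla f(\hat{\mathbf x})\|_\infty\le\epsilon$ for each fixed orthogonal $Q$. Theorem 1, applied to the columns of $Q$, shows that (5) samples suffice. Theorem 2 gives the lower bound of Corollary 2 with no equivariance assumption.

**Remark 2.** Smaller symmetry groups can also rule out a logarithmic dependence on $d$. Let the variable be a $d_1\times d_2$ matrix, and suppose that the method is equivariant under left and right multiplication by orthogonal matrices. Take $\nu$ to be the law of $\mathbf u_1\mathbf u_2^T$ for independent uniform unit vectors. Conditioning on either factor gives $\pi_\nu\le e^{-\max\{d_1,d_2\}/8}$. For large $d=d_1d_2$ and $\epsilon^2\le L\Delta/64$, such a method needs $\Omega(\sqrt d\,\sigma^2/\epsilon^2)$ samples.

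## 6 Conclusion

For max-norm stationarity, a sample complexity logarithmic in $d$ requires a method that uses the coordinate system. Giving up the coordinates, however, need not multiply the complexity by $d$. Up to logarithms, it adds $d/\epsilon^2$ samples to the minibatch bound (4), and this term cannot be avoided.

Our upper bound is for unconstrained problems. It matches the lower bound when $d\ge L\Delta/\epsilon^2$, up to a squared logarithm and the factor $1+L\Delta/\sigma^2$. We have not shown that the term $\epsilon^{-4}$ is necessary for smaller $d$. Extensions to constraints, and to variance reduction in that smaller range of $d$, remain open.

## Appendix A. Proofs

*Proof of Lemma 1.* We use two problems. The first has no noise, and $f(\mathbf x)=\phi(x_1-\Delta/(4\epsilon))$, where
$$
\phi(t)=\begin{cases}Lt^2/2,&|t|\le4\epsilon/L,\\ 4\epsilon|t|-8\epsilon^2/L,&\text{otherwise.}\end{cases}
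$$
Assumptions 1–4 hold. Since $4\epsilon/L\le\Delta/(8\epsilon)$, the gradient equals $-4\epsilon\mathbf e_1$ whenever $x_1\le\Delta/(8\epsilon)$. Some iterate must leave this region, so
$$
\eta K\ge\frac\Delta{32\epsilon^2}\ge\frac1L. \tag{28}
$$

For the second problem, let $b$ be the unit vector with $b_1=1/\sqrt2$ and $b_i=1/\sqrt{2(d-1)}$ for $i\ge2$. Then $\|b\|_1^2\ge d/2$. Set
$$
F(\mathbf x,\zeta)=\frac L2\langle b,\mathbf x\rangle^2+\sigma\zeta\sum_{i=1}^dx_i,\qquad\zeta\sim\mathcal N(0,1).
$$
Assumptions 1–4 hold again. The variable $\langle b,\mathbf x^{k+1}\rangle$ is a centered Gaussian with variance
$$
\frac{\eta^2\sigma^2\|b\|_1^2}m\sum_{j=0}^{k-1}(1-\eta L)^{2j}.
$$
For $k\ge K/2$, the sum is at least $1/(4\eta L)$. If $\eta L\ge1$, this follows from its first term. If $\eta L<1$, then (28) shows that the sum is at least $(1-e^{-1})/(2\eta L)$.

Now $\|\nabla f(\mathbf x)\|_\infty=L|\langle b,\mathbf x\rangle|/\sqrt2$ and $\mathbb P(Y\ge K/2)\ge1/2$. Therefore
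$$
\epsilon\ge\mathbb E\|\nabla f(\mathbf x^{Y+1})\|_\infty\ge\sqrt{\frac{\eta Ld\sigma^2}{32\pi m}} .
$$
Combining this with (28) proves the lemma. ∎

*Proof of Lemma 2.* (1) The description of Step 2.3 in Section 4.1 gives $\|\mathbf p^{k+1}\|^2\le\|\mathbf q^k\|^2+z_k^2+\chi_k^2$. Hence
$$
\mathbb E\|\mathbf p^{k+1}\|^2\le(1-\alpha)\mathbb E\|\mathbf p^k\|^2+\alpha d+2 .
$$
By induction, $\mathbb E\|\mathbf p^k\|^2\le d+2/\alpha\le3n$. Minkowski's inequality then gives $\mathbb E\|\mathbf x^k\|^2\le6nk^2h^2$. Since $H(\mathbf x^1)=\frac d2\log(2\pi eh^2)$, the Gaussian maximum-entropy bound yields
$$
H(\mathbf x^k)-H(\mathbf x^1)\le d\log k+\frac d2\log\frac{6n}d\le d\ell+n\le2n .
$$
Here we used $\log(N+1)\le\ell$ and $\frac t2\log(6/t)\le1$ for $t=d/n\in(0,1]$.

(2) Write $w=G^k-g^k$ and $y=4\|w\|^2/B^2$. Considering separately the cases $\|g^k\|\ge\|w\|$ and $\|g^k\|<\|w\|$, we get
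$$
\lambda_k+\lambda_k^2\le\frac{\|G^k\|^2}{B^2}\mathbf 1\{\|G^k\|>B\}\le\frac{4\|g^k\|^2}{B^2}+y\,\mathbf 1\{y>1\}.
$$
By (6), the first term has expectation at most $8LV_k/(\beta B^2)=L\Delta V_k/(8n^2s^2)$.

Since $B^2\ge64d\ell\sigma^2$, we have $4\ell y\le\|w\|^2/(4d\sigma^2)$. Also $y\,\mathbf 1\{y>1\}\le e^{4\ell(y-1)}$. By (7), the second term has expectation at most $\sqrt2e^{-4\ell}\le N^{-2}$.

(3) For a standard normal $z$,
$$
\mathbb E\,e^{T(z)/4}-1\le2\int_0^\infty e^{t^2/4}\varphi(2\sqrt\ell+t)\,dt\le\frac{2e^{-2\ell}}{\sqrt{2\pi}}\int_0^\infty e^{-t^2/4}\,dt=\sqrt2\,e^{-2\ell}\le\frac1{N^2}.
$$
The first claim follows from (E1) with $\phi=T/4$. Since $T$ is even and $\psi$ is odd, $\mathbb E\,T(\chi_k)=\mathbb E\,T(z)\le4/N^2$. ∎
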